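# Which sets are weakly sharp solution sets of equilibrium problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Song and Hu defined weak sharpness and augmented weak sharpness for equilibrium problems whose solution sets need not be convex. We determine which sets occur when the feasible set is compact. Every nonempty closed subset is a weakly sharp solution set. Augmented weak sharpness along all sequences approaching the set is more restrictive: it can be achieved exactly when the set has positive $\mu$-reach in the feasible set and each complementary component satisfies an Euler characteristic identity. For weakly sharp mixed variational inequalities with a Lipschitz operator, the same classification holds with positive reach, for which we obtain an optimal lower bound. For continuous variational inequalities, the only global condition is that the Euler characteristic be one. Consequently, without any monotonicity, a weakly sharp solution set on a polytope is a single face. On the set of density matrices, a proper weakly sharp solution set exists only in the real case of odd order, and it then consists of all rank-one matrices. Finally, the projection method can terminate from every starting point exactly when the solution set is contractible.

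**Keywords:** Equilibrium problems · Weak sharpness · Augmented weak sharpness · Positive reach · Euler characteristic · Finite termination

## 1 Introduction

We consider the equilibrium problem $EP(\phi,S)$:
$$\text{find } \bar x\in S \text{ with } \phi(\bar x,y)\ge 0 \text{ for all } y\in S .$$
Here $S\subset\mathbb R^n$ is compact and convex. Passing to its affine hull, we assume that it has interior points. The function $\phi:S\times\mathbb R^n\to\mathbb R$ is *admissible*: it is continuous, convex in $y$, and satisfies $\phi(x,x)=0$. No monotonicity is assumed. The solution set $\bar S$ is compact, and it is nonempty by Fan's inequality [10].

Burke and Ferris [5] developed weak sharp minima as a condition for finite termination in mathematical programming. Marcotte and Zhu [15] studied the corresponding condition for variational inequalities, as did Al-Homidan, Ansari and Nguyen [1]. The termination results in these works use convexity or generalized monotonicity, which makes $\bar S$ convex. Wang, Zhao, Song and Hu [19] allowed nonconvex solution sets by defining weak sharpness through the regular normal cone. They also introduced augmented weak sharpness with respect to a feasible sequence, and characterized finite termination under that hypothesis. Their examples include bent and disconnected solution sets, but for those sets the augmented condition is verified only along restricted sequences. This suggests the question of the present paper: *which sets can be weakly sharp, or augmented weakly sharp, solution sets?*

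The closest work that we know is of three kinds. First, Simsek, Ozdaglar and Acemoglu [17] proved a Poincaré–Hopf theorem that applies to isolated solutions of variational inequalities. Demichelis and Ritzberger [7] showed that an asymptotically stable component of Nash equilibria has index equal to its Euler characteristic, and Kvalheim and Koditschek [14] used the same principle for general attractors. These results give necessary conditions. Second, Bangert [2] described sets of positive reach as weakly regular sublevel sets of semiconvex functions, a local statement that does not control stationary points elsewhere. Third, Boumal, Criscitiello and Rebjock [4] classified the minimizer sets of smooth, globally Polyak–Łojasiewicz functions on $\mathbb R^n$, and Sontag [18] extended this to gradient-dominated functions. Those sets are contractible manifolds, and the compact ones are points.

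We give necessary and sufficient conditions for a given subset of $S$, not merely its topological type, to be a sharp solution set. The subset need not be smooth or connected, and it may meet the boundary of $S$. The answer differs greatly from the one for gradients. For example, every compact smooth manifold of Euler characteristic one is the weakly sharp solution set of a smooth variational inequality. Our topological tools, the index of an attractor and Hopf's cancellation of zeros, are classical.

Section 2 collects definitions and tools. Section 3 proves the classification, first for non-smooth and then for smooth problems. Section 4 gives examples, Section 5 treats the projection method, and Section 6 concludes.

## 2 Preliminary

Let $B$ be the closed unit ball. The tangent cone $T$, normal cone $N$, regular normal cone $\hat N$ and polar cone are as in [16]. Put
$$A(x)=\partial_y\phi(x,x),\qquad \mathcal A(x)=A(x)+N_S(x).$$
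The sets $A(x)$ are nonempty, convex and uniformly bounded, the graph of $A$ is closed, and $\bar S=\{x\in S\mid 0\in\mathcal A(x)\}$.

Throughout, $K$ is a nonempty closed subset of $S$, $d(x)=\operatorname{dist}(x,K)$, and $P_K(x)$ is the set of nearest points. For $z\in K$ and $x\notin K$, let
$$C(z)=T_S(z)\cap\hat N_K(z),\qquad \Gamma(x)=\Big\{\frac{x-z}{d(x)}\ \Big|\ z\in P_K(x)\Big\},\qquad \sigma(x)=\operatorname{dist}(0,\operatorname{conv}\Gamma(x)).$$
The mapping $\Gamma$ is upper semicontinuous with compact values. If $x\in S$ and $z\in P_K(x)$, then $x-z\in C(z)$.

**Definition 2.1** ([19, Definitions 3.2 and 3.4]). Let $K=\bar S$. This set is *weakly sharp* with modulus $\alpha>0$ if
$$\alpha B\subset A(z)+C(z)^\circ\qquad\text{for all } z\in K.$$
It is *augmented weakly sharp* with respect to $\{x^k\}\subset S$ if either $\mathcal I=\{k\mid x^k\notin K\}$ is finite, or there are $H:K\to2^{\mathbb R^n}$ and $\alpha>0$ such that

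(a) $\alpha B\subset H(z)+C(z)^\circ$ for all $z\in K$;

(b) for all $z^k\in P_K(x^k)$, $u^k\in A(x^k)$ and $v^k\in H(z^k)$,
$$\limsup_{k\in\mathcal I,\ k\to\infty}\frac{\langle u^k-v^k,x^k-z^k\rangle}{\|x^k-z^k\|}\ge0 .$$

Condition (b) is required for every choice of nearest points, as in [19, Example 4.1]. We call $\bar S$ *locally augmented weakly sharp* if it has this property for every feasible sequence with $d(x^k)\to0$. We call it *globally augmented weakly sharp* if it has the property for every feasible sequence. Both situations appear in [19, Example 4.5].

**Example 2.1.** If $F:S\to\mathbb R^n$ is continuous and $\psi:\mathbb R^n\to\mathbb R$ is convex, then
$$\phi(x,y)=\langle F(x),y-x\rangle+\psi(y)-\psi(x)$$
defines the mixed variational inequality $MVIP(F,\psi,S)$, with $A=F+\partial\psi$. We write $\omega$ for the modulus of continuity of $F$.

**Example 2.2.** For $\psi=0$ we obtain the variational inequality $VIP(F,S)$. Weak sharpness then says that $\langle F(z),e\rangle\ge\alpha\|e\|$ for all $z\in\bar S$ and $e\in C(z)$.

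Our classification uses two conditions on $K$, where $\chi$ denotes the Euler characteristic.

**(C1)** There are $\mu,r>0$ such that $\sigma(x)>\mu$ for all $x\in S$ with $0<d(x)\le r$.

**(C2)** $\chi(S\setminus U)=1$ for every connected component $U$ of $S\setminus K$.

Condition (C1) is positive $\mu$-reach in the sense of Chazal, Cohen-Steiner and Lieutier [6], tested only at points of $S$. We shall see that it makes the Euler characteristics in (C2) well defined.

The *reach* of $K$ is the supremum of those $t$ for which every $x\in\mathbb R^n$ with $d(x)<t$ has a unique nearest point. Positive reach implies (C1). We use the following known facts.

**(F1)** [11, Theorem 4.8]. The function $d$ is $C^1$ on $\{0<d<\operatorname{reach}K\}$, where $\Gamma=\{\nabla d\}$. If $0<R<\operatorname{reach}K$, $y,z\in K$, and $e\in\hat N_K(z)$ is a unit vector, then $d(z+Re)=R$ and $\langle e,y-z\rangle\le\|y-z\|^2/(2R)$.

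**(F2)** [8, Chapter VII, §§5–6]. Let $O$ be open in $S$, and let $h:O\to S$ be continuous with compact fixed point set. The fixed point index $i(h,O)$ depends only on $h$ near that set, is additive, and vanishes if the set is empty. It is invariant under homotopies whose fixed points stay in a compact subset of $O$. One has $i(h,S)=1$, and $i(h,O)=\deg(\mathrm{id}-h,O,0)$ if $O\subset\operatorname{int}S$. If $\rho$ retracts $O$ onto a compact set $Q$, then $Q$ is a Euclidean neighborhood retract (ENR), $\chi(Q)$ is defined, and $i(\rho,O)=\chi(Q)$. The last identity follows from commutativity of the index and the Lefschetz–Hopf theorem.

**(F3)** Let $\Omega\subset\mathbb R^n$ be open and connected. A continuous map $\Omega\to\mathbb R^n$ with compact zero set and degree zero agrees, outside a compact subset of $\Omega$, with a continuous map without zeros. This is Hopf's extension theorem [13, Chapter 5, §1], applied to a connected compact smooth domain containing the zeros in its interior. For $n=1$ it is elementary.

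**(F4)** Let $D(x)\subset\mathbb R^n$ be nonempty and convex for $x\in S\setminus K$. Suppose that each $u\in D(x)$ belongs to $D(x')$ for all $x'$ near $x$. Then $D$ has a continuous selection, obtained from a partition of unity.

## 3 The sharp solution sets of the equilibrium problem

We first eliminate the mapping $H$ from Definition 2.1.

**Proposition 3.1.** *The set $K=\bar S$ is locally augmented weakly sharp if and only if there are $\alpha,r>0$ such that*
$$\langle u,g\rangle\ge\alpha\qquad\text{whenever } x\in S,\ 0<d(x)\le r,\ u\in A(x),\ g\in\Gamma(x). \tag{3.1}$$
*It is globally augmented weakly sharp if and only if (3.1) holds for some $\alpha>0$ with $r=\infty$.*

*Proof.* If (3.1) holds, take $H\equiv\alpha B$.

Otherwise there are $x^k\in S\setminus K$, $z^k\in P_K(x^k)$ and $u^k\in A(x^k)$ such that $g^k=(x^k-z^k)/d(x^k)$ satisfies $\langle u^k,g^k\rangle<1/k$. In the local case we can also require $d(x^k)\le1/k$. Suppose that $H$ and $\alpha$ satisfy (a). Write $\alpha g^k=v^k+\xi^k$ with $v^k\in H(z^k)$ and $\xi^k\in C(z^k)^\circ$, as in the proof of [19, Theorem 5.1]. Since $g^k\in C(z^k)$, we have $\langle v^k,g^k\rangle\ge\alpha$. Hence (b) fails. ∎

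A *field* for $K$ is a bounded continuous map $V:S\setminus K\to\mathbb R^n$. We call it *sharp* if, for some $\alpha,r>0$,
$$\langle V(x),g\rangle\ge\alpha\qquad\text{whenever } x\in S,\ 0<d(x)\le r,\ g\in\Gamma(x). \tag{3.2}$$
A point $x$ is *stationary* for $V$ if $-V(x)\in N_S(x)$. Thus $x$ is not stationary precisely when $\langle V(x),x-y\rangle>0$ for some $y\in S$. The next proposition decides when the stationary points of a sharp field can be removed.

**Proposition 3.2.** *Let $V$ be a sharp field for $K$.*

(i) *If $U$ is a union of components of $S\setminus K$, then $S\setminus U$ is a compact ENR. If (3.2) holds on all of $S\setminus K$, then $K$ is a retract of $S$.*

(ii) *If $V$ has no stationary point, then (C2) holds and $\chi(K)=1$.*

(iii) *If (C2) holds, there is a $C^\infty$ map $W:\mathbb R^n\to\mathbb R^n$, vanishing near $K$, such that $V+W$ has no stationary point.*

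*Proof.* (i) The set $U$ is open in $S$, and its relative boundary lies in $K$. Put $Q=S\setminus U$. Choose $M\ge\max\{2\alpha,\sup\|V\|\}$, and let
$$\lambda=\alpha/M^2,\qquad\theta=(1-\alpha^2/M^2)^{1/2}.$$
Define $h:S\to S$ by
$$h(x)=P_S\big(x-\lambda d(x)V(x)\big)\quad(x\in U),\qquad h(x)=x\quad(x\in Q).$$
Since $\|h(x)-x\|\le d(x)/2$, the map $h$ is continuous. For $x\in U$ the segment $[x,h(x)]$ misses $K$, so $h(U)\subset U$. For $x\in U$ with $d(x)\le r$ and $z\in P_K(x)$, nonexpansiveness of $P_S$ and (3.2) give
$$\|h(x)-z\|^2\le(1-2\lambda\alpha+\lambda^2M^2)\,d(x)^2=\theta^2d(x)^2. \tag{3.3}$$

The set $\{x\in U\mid d(x)\ge r\}$ is compact. Its complement $O$ in $S$ is therefore an open neighborhood of $Q$. By (3.3), $h(O)\subset O$, and $\|h^{k+1}-h^k\|\le\theta^kr/2$ on $O$. Hence the iterates $h^k$ converge uniformly on $O$, and by (3.3) their limit is a retraction $\rho:O\to Q$. This proves the first assertion. For the second, take $U=S\setminus K$ and $r>\operatorname{diam}S$.

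(ii) For $t=k+s$, with an integer $k\ge1$ and $s\in[0,1]$, put $h_t=(1-s)h^k+sh^{k+1}$. With $h_\infty=\rho$, this is a homotopy $[1,\infty]\times O\to S$.

Let $x\in O\cap U$ and $z\in P_K(h^k(x))$. By (3.3), both $h^k(x)$ and $h^{k+1}(x)$ lie within $\theta d(x)$ of $z$. Thus $d(h_t(x))<d(x)$. Every $h_t$ therefore has fixed point set $Q$, and (F2) gives $i(h,O)=\chi(Q)$.

The fixed points of $h$ in $U$ are the stationary points of $V$ in $U$. They form a compact set $Z\subset S\setminus O$. Additivity now yields
$$i(h,U)=1-\chi(S\setminus U). \tag{3.4}$$
If $V$ has no stationary point, the left side is zero. Apply this to each component, and then to $U=S\setminus K$.

(iii) Only components meeting the compact set $\{x\in S\mid d(x)\ge r\}$ can contain stationary points, and there are finitely many of them. Let $U$ be one. By (3.4) and (C2), $i(h,U)=0$.

We first move the fixed points away from the boundary of $S$. Choose $c\in\operatorname{int}S$ and a continuous compactly supported $\tau:U\to[0,1]$ that is positive on $Z$. For $s\in[0,1]$, every fixed point of $(1-s\tau)h+s\tau c$ in $U$ satisfies $\tau>0$. Hence $\tilde h=(1-\tau)h+\tau c$ has index zero on $U$, and its fixed points form a compact subset of $\Omega=U\cap\operatorname{int}S$.

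The set $\Omega$ is connected, because a slight contraction towards $c$ moves any path in $U$ into $\Omega$. By (F3), there is a continuous $G:U\to\mathbb R^n$ that has no zero in $\Omega$ and equals $\mathrm{id}-\tilde h$ outside a compact subset of $\Omega$. No point of $\Omega$ is stationary for $G$. Neither is a point of $U\setminus\Omega$, since there $\langle G(x),x-\tilde h(x)\rangle>0$.

Outside some compact set $Z_1$ with $Z\subset Z_1\subset U$, we have $G(x)=x-h(x)\ne0$. At such points the projection inequality gives
$$\lambda d(x)\langle V(x),x-h(x)\rangle\ge\|x-h(x)\|^2>0 .$$
So both $G(x)$ and $V(x)$ have positive inner product with $x-h(x)$. Choose a continuous compactly supported $\eta:U\to[0,1]$ equal to $1$ on $Z_1$. Then $\eta G+(1-\eta)V$ has no stationary point in $U$.

Treating each of the finitely many components in this way, we obtain a field $V_1$ without stationary points that equals $V$ on $\{0<d\le2\delta\}$, for some $\delta>0$. The continuous function $\max_{y\in S}\langle V_1(x),x-y\rangle$ is bounded away from zero on $\{x\in S\mid d(x)\ge\delta\}$. We may therefore take for $W$ any sufficiently close uniform $C^\infty$ approximation of $V_1-V$ that vanishes on $\{d\le\delta\}$. ∎

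**Remark 3.1.** The identity $i(h,O)=\chi(Q)$ is a constrained, discrete form of the principle used in [7, 14]. Patching together descent directions for a distance function, as we do next, goes back to Grove and Shiohama [12].

### 3.1 The non-smooth case

**Theorem 3.1.** *Let $K\subset S$ be nonempty and closed.*

(i) *$K$ is the weakly sharp solution set of $EP(\phi,S)$ for some admissible $\phi$.*

(ii) *$K$ is the locally augmented weakly sharp solution set for some admissible $\phi$ if and only if (C1) and (C2) hold. In that case $K$ is an ENR and $\chi(K)=1$.*

(iii) *$K$ is the globally augmented weakly sharp solution set for some admissible $\phi$ if and only if $\inf_{S\setminus K}\sigma>0$. In that case $K$ is contractible.*

*Proof.* Given a field $V$, choose $M>0$ with $\|V\|\le M$ and define
$$\phi_V(x,y)=\begin{cases}\max\{\langle V(x),y-x\rangle,\ M\|y-x\|-d(x)\},&x\in S\setminus K,\\ M\|y-x\|,&x\in K.\end{cases}$$
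This function is admissible. Its continuity at points with $x\in K$ follows from
$$M\|y-x\|-d(x)\le\phi_V(x,y)\le M\|y-x\|.$$
We have $A(x)=\{V(x)\}$ off $K$ and $A(z)=MB$ on $K$. So if $V$ has no stationary point, the solution set is $K$, and it is weakly sharp. Taking $V(x)=x-z_0$ with $z_0\in K$ proves (i).

*Sufficiency in (ii) and (iii).* Assume (C1). Put
$$D(x)=\{u\in B\mid\langle u,g\rangle>\mu\text{ for all }g\in\Gamma(x)\}\quad\text{if } d(x)\le r,$$
and $D(x)=B$ otherwise. If $d(x)\le r$ and $q$ is the point of least norm in $\operatorname{conv}\Gamma(x)$, then $q/\|q\|\in D(x)$. Since $\Gamma$ is upper semicontinuous, (F4) gives a continuous selection $V$, which is a sharp field. By Proposition 3.2(i), condition (C2) is meaningful. If it holds, take $W$ from Proposition 3.2(iii). Then $\phi_{V+W}$ has solution set $K$ and satisfies (3.1).

If $\inf_{S\setminus K}\sigma>0$, make the same selection with $r=\infty$. Then $\langle V(x),x-z\rangle>0$ for $z\in P_K(x)$, so $V$ has no stationary point. The function $\phi_V$ satisfies (3.1) with $r=\infty$. By Proposition 3.2(i), $K$ is a retract of $S$ and hence contractible.

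*Necessity in (ii) and (iii).* Suppose that $K=\bar S$ and (3.1) holds. Let $M$ bound the norms of the elements of all $A(x)$. Then $\sigma(x)\ge\alpha/M$ for $x\in S$ with $0<d(x)\le r$. This gives (C1), and for $r=\infty$ it gives the condition in (iii).

For $x\in S\setminus K$, the set $\{y\in S\mid\phi(x,y)<0\}$ is nonempty and convex. By (F4), these sets have a continuous selection $p$. Every $u\in A(x)$ satisfies
$$\langle u,x-p(x)\rangle\ge-\phi(x,p(x))>0 .$$
Now let $D(x)$ consist of those $u\in MB$ for which $\langle u,x-p(x)\rangle>0$ and, if $d(x)\le r$, also $\langle u,g\rangle>\alpha/2$ for all $g\in\Gamma(x)$. This set is convex and contains $A(x)$, and (F4) applies again. The resulting selection is a sharp field without stationary points. By Proposition 3.2, (C2) holds and $K$ is an ENR with $\chi(K)=1$. ∎

**Remark 3.2.** In [19, Propositions 3.1 and 3.4], weak sharpness implies augmented weak sharpness under a monotonicity or continuity hypothesis on $A$. Theorem 3.1 shows that some such hypothesis is needed. For instance, a two-point set can be a weakly sharp solution set, but never a locally augmented weakly sharp one.

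For mixed variational inequalities the implication does hold, by a combination of the two arguments in [19].

**Proposition 3.3.** *Suppose that the solution set $K$ of $MVIP(F,\psi,S)$ is weakly sharp with modulus $\alpha$. Then*
$$\langle w,g\rangle\ge\alpha-\omega(d(x))\qquad(x\in S\setminus K,\ w\in\mathcal A(x),\ g\in\Gamma(x)). \tag{3.5}$$
*In particular, $K$ is locally augmented weakly sharp.*

*Proof.* Let $z=x-d(x)g$. Since $g\in C(z)$, weak sharpness gives $v\in A(z)$ with $\langle v,g\rangle\ge\alpha$. Monotonicity of $\partial\psi+N_S$ gives $\langle w-F(x)-v+F(z),g\rangle\ge0$, and (3.5) follows. Now apply Proposition 3.1. ∎

**Theorem 3.2.** *For a nonempty closed set $K\subset S$, the following are equivalent.*

(a) *$K$ is the weakly sharp solution set of some $MVIP(F,\psi,S)$ with $F$ Lipschitz.*

(b) *$K$ is the locally augmented weakly sharp solution set of such a problem.*

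(c) *$K$ has positive reach and satisfies (C2).*

*When these hold, $F$ can be chosen of class $C^\infty$. If (a) holds with modulus $\alpha$ and Lipschitz constant $L>0$, then*
$$\operatorname{reach}K\ge\alpha/L. \tag{3.6}$$

*Proof.* Proposition 3.3 gives (a)⇒(b).

(b)⇒(c). Condition (C2) follows from Theorem 3.1. For $\nu\in N_S(y)$ and $g\in\Gamma(y)$ we have $\langle\nu,g\rangle\ge0$. Hence (3.1) implies, for every $s\in(0,\alpha)$,
$$\operatorname{dist}(0,\mathcal A(y))>s\quad\text{for all }y\in S\setminus K\text{ sufficiently close to }K. \tag{3.7}$$
Under (a), inequality (3.5) gives (3.7) with $\alpha$ equal to the modulus of sharpness. It therefore suffices to deduce (3.6) from (3.7). We use
$$\langle w-w',y-y'\rangle\ge-L\|y-y'\|^2\qquad(w\in\mathcal A(y),\ w'\in\mathcal A(y')). \tag{3.8}$$

Fix $s\in(0,\alpha)$. Let $z\in K$, and let $e$ be a unit vector with $z\in P_K(z+te)$ for some $t>0$. We claim that $se\in\mathcal A(z)$.

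For $0<\lambda\le\min\{t/s,1/(4L)\}$, put $x=z+\lambda se$, so that $d(x)=\lambda s$. The map
$$y\mapsto\big(\mathrm{id}+\lambda(\partial\psi+N_S)\big)^{-1}(x-\lambda F(y))$$
is a contraction of $S$. Its fixed point $y$ satisfies $w:=(x-y)/\lambda\in\mathcal A(y)$. Since $0\in\mathcal A(z)$, inequality (3.8) gives
$$\lambda^2s^2=\|x-z\|^2\ge\|x-y\|^2+(1-2\lambda L)\|y-z\|^2. \tag{3.9}$$
Thus $\|w\|\le s$ and $d(y)\le\sqrt2\lambda s$. For small $\lambda$, (3.7) forces $y\in K$. Then $\|x-y\|\ge\lambda s$, and (3.9) gives $y=z$. Hence $w=se$, proving the claim.

Suppose now that some $x\in\mathbb R^n$ has distinct nearest points $z,z'$ at distance $t$. Apply (3.8) to $s(x-z)/t\in\mathcal A(z)$ and $s(x-z')/t\in\mathcal A(z')$. It gives $s/t\le L$. Letting $s\uparrow\alpha$ proves (3.6).

(c)⇒(a). Fix $0<R<\operatorname{reach}K$. Put $f=d-d^2/(2R)$ where $d\le R$, and $f=R/2$ elsewhere. Let $Y=\{w\in\mathbb R^n\mid d(w)\ge R\}$.

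By (F1), $\operatorname{dist}(x,Y)=\max\{R-d(x),0\}$ for $x\notin K$. On $K$ this distance is at least $R$. Hence $2Rf=\max\{0,R^2-\operatorname{dist}(\cdot,Y)^2\}$, and
$$\psi(x):=f(x)+\frac{\|x\|^2}{2R}=\frac1{2R}\max\Big\{\|x\|^2,\ R^2+\sup_{w\in Y}\big(2\langle x,w\rangle-\|w\|^2\big)\Big\}$$
is finite and convex.

By (F1), $f$ is $C^1$ off $K$, and $V=\nabla f$ is a sharp field. Take $W$ from Proposition 3.2(iii) and set $F(x)=W(x)-x/R$, a $C^\infty$ map. Off $K$ we have $A=\{V+W\}$, so there are no solutions there.

At $z\in K$, the functions $f$ and $d$ have the same regular subdifferential, namely $\hat N_K(z)\cap B$ [16, Example 8.53]. Thus $A(z)=\hat N_K(z)\cap B$, and $z$ is a solution. Finally, Moreau's decomposition gives
$$B\subset(C(z)\cap B)+C(z)^\circ\subset A(z)+C(z)^\circ .\qquad∎$$

**Remark 3.3.** The semiconvexity of the distance function used in the last step is classical; see [2]. Condition (C2) is what allows this local model to be completed without creating further solutions.

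### 3.2 The smooth case

If $\phi(x,\cdot)$ is differentiable, then $F(x)=\nabla_y\phi(x,x)$ is continuous. The problems $EP(\phi,S)$ and $VIP(F,S)$ then have the same mapping $A$, so it is enough to treat variational inequalities. The next theorem allows the operator to be prescribed on $K$.

**Theorem 3.3.** *Let $K\ne S$, and let $F_0:K\to\mathbb R^n$ be continuous. Suppose that, for some $\alpha>0$,*
$$-F_0(z)\in N_S(z),\qquad\langle F_0(z),e\rangle\ge\alpha\|e\|\qquad(z\in K,\ e\in C(z)). \tag{3.10}$$
*Then $K$ is an ENR contained in the boundary of $S$. Moreover, $F_0$ has a continuous extension $F$ to $S$ for which $VIP(F,S)$ has solution set exactly $K$ if and only if $\chi(K)=1$. This solution set is weakly sharp. If $F_0$ is the restriction of a $C^\infty$ map, then $F$ can be chosen of class $C^\infty$.*

*Proof.* Let $F_1$ be any continuous extension of $F_0$, with modulus of continuity $\omega$. By (3.10), $\langle F_1(x),g\rangle\ge\alpha-\omega(d(x))$ for $x\in S\setminus K$ and $g\in\Gamma(x)$. So $F_1$ restricts to a sharp field, and $K$ is an ENR.

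Suppose that $K$ meets $\operatorname{int}S$. This interior is connected and is not contained in $K$, so some point of $K\cap\operatorname{int}S$ is a limit of points of $S\setminus K$. Hence some $x\in S\setminus K$ has a nearest point $z\in\operatorname{int}S$. Then $F_0(z)=0$ and $0\ne x-z\in C(z)$, contrary to (3.10).

It follows that $\operatorname{int}S\subset S\setminus K\subset S$. Thus $S\setminus K$ is connected, and (C2) reads $\chi(K)=1$. Proposition 3.2(ii) gives necessity. Proposition 3.2(iii) gives sufficiency, with $F=F_1+W$, which is smooth if $F_1$ is. Weak sharpness is the second part of (3.10). ∎

**Corollary 3.1.** *Let $K$ be a compact subset of the unit sphere and $S=\operatorname{conv}K$. Then $K$ is the weakly sharp solution set of some $VIP(F,S)$ with $F$ Lipschitz if and only if $\operatorname{reach}K>0$ and $\chi(K)=1$. In that case $F$ can be chosen of class $C^\infty$.*

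*Proof.* Necessity follows from Theorems 3.2 and 3.3. For sufficiency, we verify (3.10) for $F_0(z)=-z$. Clearly $z\in N_S(z)$. Let $0<R<\operatorname{reach}K$, and let $e\in C(z)$ be a unit vector. For $y\in K$, (F1) gives
$$R\langle e,y-z\rangle\le\tfrac12\|y-z\|^2=\langle-z,y-z\rangle .$$
The outer terms are affine in $y$, so the inequality between them holds for all $y\in S$. Hence $R\langle e,w\rangle\le\langle-z,w\rangle$ for all $w\in T_S(z)$. Taking $w=e$ gives (3.10) with $\alpha=R$. ∎

Every compact smooth manifold, with or without boundary, embeds in a sphere as a set of positive reach. Passing to the affine hull and rescaling, we see that it occurs as the weakly sharp solution set of a smooth variational inequality on some compact convex set exactly when its Euler characteristic is one.

On a prescribed feasible set there may be much less freedom. Let the solution set $K$ of $VIP(F,S)$ be weakly sharp, and choose $\delta>0$ with $2\omega(\delta)+\delta<\alpha$. Then
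$$z\in K,\quad x\in S,\quad\nu\in N_S(x),\quad\|x-z\|<\delta,\quad\|\nu+F(z)\|<\delta\quad\Longrightarrow\quad x\in K. \tag{3.11}$$
Indeed, for $x\notin K$, inequality (3.5) would give $\alpha-\omega(\delta)\le\|F(x)+\nu\|\le\omega(\delta)+\delta$. Property (3.11) is identifiability in the sense of Drusvyatskiy and Lewis [9]. The local step in the next proof corresponds to their Example 4.3.

**Corollary 3.2.** *If $S$ is a polytope and $F$ is continuous, then a weakly sharp solution set of $VIP(F,S)$ is a single face of $S$.*

*Proof.* For $z\in K=\bar S$, let $\Phi(z)$ be the face on which $\langle F(z),\cdot\rangle$ is minimal. It contains $z$. By (3.11), its points near $z$ belong to $K$. Since $S$ has finitely many vertices, $z'\in\Phi(z')\subset\Phi(z)$ for all $z'\in K$ near $z$. Hence $K$ and $\Phi(z)$ coincide near $z$.

Two faces that coincide near a common point have the same affine hull and are equal. Thus $\Phi$ is locally constant on $K$. For any face $\Phi_0$, the set $\{z\in K\mid\Phi(z)=\Phi_0\}$ is therefore closed and open in $\Phi_0$. It is either empty or all of $\Phi_0$.

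Consequently $K$ is a union of pairwise disjoint faces. Their number is $\chi(K)$, which is $1$ by Proposition 3.3 and Theorem 3.1. ∎

In particular, if the set of mixed Nash equilibria of a finite game is weakly sharp, it is a face of the product of the strategy simplices. For the matrix analogue of the simplex, the answer depends on the parity of the order.

**Theorem 3.4.** *Let $m\ge2$, and let $S$ be the set of real symmetric, or complex Hermitian, positive semidefinite $m\times m$ matrices of trace one, with the Frobenius norm. There is a continuous $F$ for which the solution set of $VIP(F,S)$ is weakly sharp and different from $S$ if and only if the matrices are real and $m$ is odd. Every such solution set is the set of all rank-one matrices in $S$.*

*Proof.* Let $K\ne S$ be such a solution set. We work in the affine hull of $S$, so $F$ is traceless. The cone $N_S(X)$ consists of the traceless parts of the matrices $-Y'$ with $Y'\succeq0$ and $Y'X=0$.

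Put $Y(Z)=F(Z)-\lambda_{\min}(F(Z))I$. Then $Z\in K$ if and only if $Y(Z)Z=0$. By (3.11), for $Z\in K$ and $X\in S$,
$$Y'\succeq0,\quad Y'X=0,\quad\|X-Z\|<\delta,\quad\|Y'-Y(Z)\|<\delta\quad\Longrightarrow\quad X\in K. \tag{3.12}$$
Let $\mathcal G$ be $SO(m)$ or $U(m)$, respectively. Conjugating $Z$ and $Y(Z)$ together in (3.12) shows that a neighborhood of the identity in $\mathcal G$ preserves $K$. Since $\mathcal G$ is connected, all of $\mathcal G$ preserves $K$.

We claim that
$$\ker Y(Z)=\operatorname{range}Z\qquad(Z\in K). \tag{3.13}$$
First, $Y(Z)\ne0$. Otherwise (3.12) would put interior points of $S$ in $K$, contrary to Theorem 3.3. So there is a unit vector $w\perp\ker Y(Z)$.

If (3.13) fails, there is also a unit vector $v\in\ker Y(Z)$ orthogonal to the range of $Z$. By (3.12), $(1-t)Z+tvv^*\in K$ for small $t>0$. Rotate $v$ to $w$ while fixing $\{v,w\}^\perp$. This shows that $X_t=(1-t)Z+tww^*\in K$. Hence $Y(X_t)w=0$. Letting $t\downarrow0$ gives $Y(Z)w=0$, a contradiction.

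By (3.13), the lower semicontinuous functions $\operatorname{rank}Z$ and $\operatorname{rank}Y(Z)$ have constant sum on $K$. Both are therefore locally constant there. Fix $Z\in K$, of rank $k$, and let
$$\Phi=\{X\in S\mid\operatorname{range}X\subset\operatorname{range}Z\},\qquad K'=\{X\in K\cap\Phi\mid\operatorname{rank}X=k\}.$$
The set $K'$ is nonempty and closed. For $X\in K'$, the matrix $Y(X)$ annihilates all of $\Phi$, so (3.12) shows that $K'$ is open in $\Phi$. Thus $K'=\Phi$. Since $\Phi$ contains a rank-one matrix, $k=1$.

By invariance, $K$ is the set of all rank-one matrices in $S$. It is homeomorphic to $\mathbb{RP}^{m-1}$ or $\mathbb{CP}^{m-1}$. Now $\chi(\mathbb{CP}^{m-1})=m$, while $\chi(\mathbb{RP}^{m-1})$ is $1$ for odd $m$ and $0$ for even $m$. Theorem 3.3 leaves only the real case with $m$ odd.

Conversely, in that case the rank-one matrices form a compact smooth manifold of Euler characteristic one. They lie on a sphere centered at $I/m$, and their convex hull is $S$. Corollary 3.1 applies after translation and scaling. ∎

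## 4 Some examples

Let $j=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Example 4.1.** Let $S$ be a large disc centered at the origin.

- The bent set $[0,e_1]\cup[0,e_2]$ has $\sigma\ge1/\sqrt2$ and reach zero. It is a globally augmented weakly sharp solution set, but not for any mixed variational inequality with a Lipschitz operator.
- The cusp $\{(t,\pm t^2)\mid0\le t\le1\}$ has $\sigma(s,0)\to0$ as $s\downarrow0$. Although contractible, it is never a locally augmented weakly sharp solution set.
- The unit circle together with one point satisfies (C2) if the point is inside the circle, and violates it if the point is outside. So (C2) is stronger than $\chi(K)=1$ and depends on the embedding.

**Example 4.2.** The bound (3.6) is attained. Let $S=[\frac12,2]\times[-2,2]$, $F(x)=-x$ and $\psi(x)=\frac12\max\{1,\|x\|^2\}$. Then $\bar S=\{x\in S\mid\|x\|\ge1\}$.

If $\|z\|=1$ and $z_1>\frac12$, then $A(z)=[0,-z]$ and $C(z)=\mathbb R_+(-z)$. At all other solutions, $C(z)=\{0\}$. Thus $\alpha=L=1$. The origin has several nearest points at distance $1$, so the reach equals $1$.

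**Example 4.3.** A polynomial variational inequality can have a disconnected weakly sharp solution set. Let
$$S=\{(w,t)\in\mathbb R^2\times\mathbb R\mid\|w\|\le t\le1\},\qquad F(w,t)=\big(-w+(1-\|w\|^2)jw,\ 1-\|w\|^2\big).$$
By rotational symmetry of $S$, a solution satisfies $\langle F,(jw,0)\rangle=0$. Hence $w=0$ or $\|w\|=1$. In these two cases $F=(0,1)$ and $F=(-w,0)$, respectively. So $\bar S$ consists of the apex and the rim.

At the apex, $C=\{(w,t)\mid\|w\|\le t\}$. At a rim point $(w,1)$, $C=\{(bw,c)\mid b\le c\le0\}$. In both cases $\langle F,e\rangle\ge\|e\|/\sqrt2$ for $e\in C$.

**Example 4.4.** The exceptional case of Theorem 3.4 is realized by a cubic map. For $m=2p+1$, let $J=\operatorname{diag}(j,2j,\dots,pj,0)$ and $E=e_me_m^\top$. Put
$$F(X)=-X+(1-\|X\|^2)(JX-XJ-2E).$$
Multiples of $I$ affect neither solutions nor sharpness, so we need not remove the trace. At rank-one matrices $F(X)=-X$, and the proof of Corollary 3.1 gives (3.10). It remains to exclude other solutions.

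Let $X$ be a solution with $\beta=1-\|X\|^2>0$, and put $D=JX-XJ$. The curve $e^{tJ}Xe^{-tJ}$ lies in $S$, so $\langle F(X),D\rangle=0$. Since $D$ is orthogonal to $X$ and $E$, this gives $D=0$.

Thus $X=\operatorname{diag}(a_1I_2,\dots,a_pI_2,a_0)$. As $X$ does not have rank one, $0<a_i\le\frac12$ for some $i\ge1$. Therefore
$$\beta=\operatorname{tr}(X-X^2)\ge2a_i(1-a_i)\ge a_i .$$
Because $X$ is a solution, $-a_i$ must be the least eigenvalue of $F(X)=-X-2\beta E$. But $-a_0-2\beta<-a_i$, a contradiction.

**Example 4.5.** Compactness of $S$ is needed. Let $S=[0,\infty)\times[0,1]$ and $F(x)=(\cos2\pi x_2,\cos\pi x_2)$. The only solutions are $(0,0)$ and $(0,1)$, where $F$ equals $(1,1)$ and $(1,-1)$. This solution set is weakly sharp and has Euler characteristic $2$.

## 5 Finite termination of the projection method

Theorem 3.3 tells us when $K$ can be the whole solution set. We now ask when the projection method
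$$x^{k+1}=P_S\big(x^k-\lambda F(x^k)\big) \tag{5.1}$$
can also reach it from every starting point.

**Theorem 5.1.** *Let $K$ and $F_0$ satisfy the hypotheses of Theorem 3.3, and let $\lambda>0$.*

(i) *If $K$ is contractible, then $F_0$ has a continuous extension with solution set $K$ for which (5.1) terminates in one step from every $x^0\in S$.*

(ii) *If $K$ is not contractible, then for every continuous extension with solution set $K$ there is an $x^0\in S$ with $\inf_k d(x^k)>0$.*

*Proof.* Write $h(x)=P_S(x-\lambda F(x))$. The solutions of $VIP(F,S)$ are the fixed points of $h$.

(i) A contractible compact ENR is an absolute retract [3], so there is a retraction $\rho:S\to K$. Put
$$F(x)=F_0(\rho(x))+\frac{x-\rho(x)}{\lambda}.$$
Then $h(x)=P_S\big(\rho(x)-\lambda F_0(\rho(x))\big)=\rho(x)$ by (3.10).

(ii) The vector $\nu(x)=(x-h(x))/\lambda-F(x)$ belongs to $N_S(h(x))$. As $x\to z\in K$, we have $h(x)\to z$ and $\nu(x)\to-F(z)$. By (3.11), $h(O)\subset K$ for some neighborhood $O$ of $K$ that is open in $S$.

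Suppose that every orbit meets $O$. Then the increasing open sets $(h^k)^{-1}(O)$ cover $S$. By compactness, some iterate of $h$ retracts $S$ onto $K$, so $K$ is contractible. This contradiction shows that some orbit avoids $O$. ∎

Since $\mathbb{RP}^{m-1}$ is not contractible for $m\ge2$, Theorems 3.4 and 5.1 give the following.

**Corollary 5.1.** *Let $S$ be as in Theorem 3.4, and let $F$ be continuous. If the solution set is weakly sharp and different from $S$, then for every $\lambda>0$ some sequence (5.1) stays a positive distance from it.*

## 6 Conclusion

On a compact convex set, local augmented weak sharpness can be realized exactly by the sets satisfying (C1) and (C2). Weak sharpness alone places no restriction on the solution set of a general equilibrium problem. For mixed variational inequalities with a Lipschitz operator, it is realized exactly by the sets of positive reach satisfying (C2). For continuous variational inequalities, sharp data on a set can be completed without new solutions exactly when the set has Euler characteristic one. They can be completed with a globally terminating projection method exactly when the set is contractible.
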